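\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\dist}{\stackrel{d}{\longrightarrow}}
\newcommand{\prob}{\stackrel{p}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Validity of Resampling Tests\\ for Two Alpha Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pauly, Umlauft \& Ünlü (2016) showed that the equality of Cronbach's alpha in two non-normal populations can be tested at asymptotically exact level by a studentized permutation test, and they gave a parametric bootstrap counterpart. Their proof rests on a general permutation theorem that is obtained by coupling and contiguity. We give a short, self-contained proof. An exact identity reduces coefficient alpha to one real score per examinee, and a single lemma then treats the observed, the bootstrapped and the permuted samples together. No permutation limit theorem, multivariate limit theorem or delta method is used. The only central limit theorem needed is Lindeberg's, for independent real variables. The proof also requires less: four moments instead of eight, and no condition on the ratio of the sample sizes.
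\end{abstract}

\section{Introduction}\label{sec:intro}

The reliability of a psychological or educational test is most often reported through coefficient alpha (Cronbach, 1951). For $k\ge2$ items with covariance matrix $\Sigma$, it is
\begin{equation}\label{alpha}
\alpha_C(\Sigma)=\frac{k}{k-1}\bigl(1-r(\Sigma)\bigr),\qquad
r(\Sigma)=\frac{\tr(\Sigma)}{v(\Sigma)},\qquad v(\Sigma)=\one'\Sigma\one>0,
\end{equation}
where $\one$ is the vector of ones. Large-sample theory for one group was developed by van Zyl et al.\ (2000) for normal data, and by Yuan et al.\ (2003) and Maydeu-Olivares et al.\ (2007) in the \emph{asymptotically distribution-free} (ADF) setting. Pauly et al.\ (2016) treated two groups. Their main result says that the permutation and parametric bootstrap distributions of the studentized difference of two sample alphas are asymptotically standard normal, even when the groups have different distributions. The resulting tests and confidence intervals are therefore asymptotically exact.

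Two routes to permutation results of this kind are in use. Pauly et al.\ (2016) take the first, by applying Theorem~2.2 of Chung \& Romano (2013). The proof of that theorem has four ingredients: the criterion of Hoeffding (1952), which involves two independent permutations; a Slutsky theorem for randomization distributions; a coupling with a sample from the mixture of the two populations; and the contiguity of hypergeometric and multinomial laws. The theorem assumes that the sample fractions converge at rate $N^{-1/2}$, and so does the extension by Fogarty (2021). Recently, Kim \& Kim (2026) also argued with two permutations. For nonlinear statistics they take the linearization under permutation as an assumption.

The second route holds the data fixed, as in Janssen (1997) for means, Pauly (2011) for variances and Omelka \& Pauly (2012) for correlations. Applied to alpha as a smooth function of moments, it would need a permutation central limit theorem for the vector of first and second moments (see, e.g., Li \& Ding, 2017), a delta method around a moving center, and a consistency proof for the permuted variance estimator. On either route, the observed and the bootstrapped statistics require their own arguments.

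Our proof also holds the data fixed, and these conditional arguments are its closest predecessors. It is simpler for three reasons. First, alpha is an affine function of a ratio of two means, so its estimation error can be written exactly in terms of one real score per examinee. Second, the linearization and the consistency of the variance estimator use only one property of the sampling scheme, namely that the variance of a sum is at most the sum of the variances. This holds for independent draws and for draws without replacement, so one lemma covers all three schemes. Third, the same inequality reduces the remaining permuted sum to a sum of independent variables.

Two of the devices are classical. The identity is the one used for ratio estimators in survey sampling (Cochran, 1977, Chapter~6). The reduction to independent variables by a binomial sample size is due to Hájek (1960). Both are proved below. Our contribution is to combine them into one complete argument for the whole result.

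Section~\ref{sec:mod} sets out the model and the identity. Section~\ref{sec:res} describes the resampling procedures and states their validity, and Section~\ref{sec:dis} compares the proofs. The proof itself is in the Mathematical Appendix. Pauly et al.\ (2016) do not number their results; Theorems~\ref{thm:adf}--\ref{thm:boot} together contain their main result on two independent groups. The extensions that they sketch to other designs and coefficients are not considered here.

\section{Statistical Model}\label{sec:mod}

Let $\XX=(X_1,\dots,X_N)$ consist of independent random vectors. The first $n_1$ have law $P_1$ on $\mathbb R^{k_1}$, and the other $n_2=N-n_1$ have law $P_2$ on $\mathbb R^{k_2}$. Write $\Sigma_j$ for the covariance matrix of $P_j$, and $\hS_j$ for the sample covariance matrix of group $j$, with divisor $n_j-1$. Put
\[
\Delta=\alpha_C(\Sigma_1)-\alpha_C(\Sigma_2),\qquad
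\hD=\alpha_C(\hS_1)-\alpha_C(\hS_2),\qquad m=\frac{n_1n_2}{N}.
\]
The null hypothesis is $H_0:\Delta=0$.

For a $k\times k$ covariance matrix $\Sigma$ with $v(\Sigma)>0$, define the quadratic form
\[
f_\Sigma(x)=x'D_\Sigma x,\qquad
D_\Sigma=\frac{k}{(k-1)\,v(\Sigma)}\bigl(r(\Sigma)\one\one'-I_k\bigr).
\]
If $S$ is another such matrix, then $\tr\{(r(\Sigma)\one\one'-I_k)S\}=v(S)\{r(\Sigma)-r(S)\}$. By \eqref{alpha}, this gives the exact identity
\begin{equation}\label{identity}
\alpha_C(S)-\alpha_C(\Sigma)=\frac{v(\Sigma)}{v(S)}\,\tr(D_\Sigma S).
\end{equation}
In particular, $\tr(D_\Sigma\Sigma)=0$.

For a centered law $Q$ with covariance matrix $\Gamma$, and for a sample $Y_1,\dots,Y_n$ with mean $\overline Y$ and sample covariance matrix $\hS$, let
\[
\sigma^2(Q)=\int f_\Gamma^2\,dQ,\qquad
s^2=\frac1{n-1}\sum_{i=1}^n f_{\hS}(Y_i-\overline Y)^2 .
\]
With $s_j^2$ computed from group $j$, the test statistic is
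\[
T_n=T_n(\XX)=\frac{\sqrt m\,\hD}{\hs},\qquad
\hs^2=\frac{n_2}{N}s_1^2+\frac{n_1}{N}s_2^2 .
\]
This is the statistic of Pauly et al.\ (2016). Indeed, \eqref{identity} shows that the derivative of $\alpha_C$ at $\Sigma$ is $A\mapsto\tr(D_\Sigma A)$. Their variance estimator applies the derivative at $\hS$ to $(Y_i-\overline Y)(Y_i-\overline Y)'-\hS$, which yields $f_{\hS}(Y_i-\overline Y)$. In the same way, their limit variances are the $\sigma^2(P_j)$. A statistic with a vanishing denominator is set to zero; the proof shows that this happens with probability tending to zero.

The following is assumed throughout.

\medskip
\noindent\textbf{ADF assumption.} \emph{For $j=1,2$, the law $P_j$ has mean zero and finite fourth moments, $v(\Sigma_j)>0$ and $\sigma^2(P_j)>0$. Limits are taken as $\min(n_1,n_2)\to\infty$.}

\begin{theorem}\label{thm:adf}
We have $\sqrt m\,(\hD-\Delta)/\hs\dist\Nor(0,1)$. In particular, $T_n\dist\Nor(0,1)$ under $H_0$.
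\end{theorem}

Below, $\alpha\in(0,1)$ is the significance level, $\Phi$ is the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\section{Resampling Approaches}\label{sec:res}

\subsection{Permutation Procedure}

Let $k_1=k_2$, and let $\pi$ be a uniform random permutation of $1,\dots,N$, independent of the data. Put $\XX^\pi=(X_{\pi(1)},\dots,X_{\pi(N)})$ and $T_n^\pi=T_n(\XX^\pi)$. Let $c_n^\pi(\alpha)$ be the conditional $(1-\alpha)$-quantile of $T_n^\pi$ given $\XX$. The one-sided permutation test is
\[
\psi_n=\ind\{T_n>c_n^\pi(\alpha)\}+\gamma_n\ind\{T_n=c_n^\pi(\alpha)\},\qquad
\gamma_n=\frac{\alpha-\Prob(T_n^\pi>c_n^\pi(\alpha)\mid\XX)}{\Prob(T_n^\pi=c_n^\pi(\alpha)\mid\XX)}.
\]
The two-sided test rejects when $\min(2p_1,2-2p_1)\le\alpha$, where $p_1=\Prob(T_n^\pi\ge T_n\mid\XX)$. The confidence interval for $\Delta$ has endpoints $\hD\pm c_n^\pi(\alpha/2)\,\hs/\sqrt m$.

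\begin{theorem}\label{thm:perm}
Whether or not $H_0$ holds,
\[
\sup_{x\in\mathbb R}\bigl|\Prob(T_n^\pi\le x\mid\XX)-\Phi(x)\bigr|\prob0,
\]
and the coverage probability of the interval tends to $1-\alpha$. Under $H_0$, the rejection probabilities of both tests tend to $\alpha$. If $P_1=P_2$, then $\E\psi_n=\alpha$ at every sample size.
\end{theorem}

\subsection{Parametric Bootstrap Procedure}

Here $k_1$ and $k_2$ may differ. Given $\XX$, let $\XX^\star$ consist of two independent i.i.d.\ samples of sizes $n_j$ from $\Nor(0,\hS_j)$, $j=1,2$. Compute $\hD^\star$ and $\hs^\star$ from $\XX^\star$, and put
\begin{equation}\label{boot}
T_n^\star=\frac{\sqrt m\,(\hD^\star-\hD)}{\hs^\star}.
\end{equation}
With $c_n^\star(\alpha)$ the conditional $(1-\alpha)$-quantile of $T_n^\star$, the one-sided test is $\psi_n^\star=\ind\{T_n>c_n^\star(\alpha)\}$. The two-sided test and the interval are defined as above, with $T_n^\star$ in place of $T_n^\pi$.

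\begin{theorem}\label{thm:boot}
Whether or not $H_0$ holds,
\[
\sup_{x\in\mathbb R}\bigl|\Prob(T_n^\star\le x\mid\XX)-\Phi(x)\bigr|\prob0,
\]
and the coverage probability of the interval tends to $1-\alpha$. Under $H_0$, the rejection probabilities of both tests tend to $\alpha$.
\end{theorem}

\subsection{Remarks on the ADF Assumption and on Centering}

\noindent\textbf{On the Assumptions.}
Pauly et al.\ (2016) also assume zero means and positive limit variances. In addition they require eighth moments and $n_1/N\to\kappa\in(0,1)$, and for the permutation test the rate $n_1/N-\kappa=O(n_1^{-1/2})$. None of these three conditions is needed here. As in their paper, the covariance matrices may be singular.

\medskip
\noindent\textbf{On Centering the Bootstrap Statistic.}
The arXiv text of Pauly et al.\ (2016) writes the bootstrap statistic as $T_n(\XX^\star)$, without subtracting $\hD$. It has to be read as \eqref{boot}, because the alphas of the two bootstrap populations differ by $\hD$ (cf.\ Hall \& Wilson, 1991). Without centering the claim is false. For normal data under $H_0$ and $\alpha<1/2$, the one-sided test then rejects with probability tending to zero, as we show at the end of the appendix. The permutation statistic needs no centering, since both permuted groups come from the same pool.

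\section{Conclusion}\label{sec:dis}

The validity of both resampling procedures follows from the identity \eqref{identity}, one variance inequality, and the basic limit theorems for independent real variables. The table shows what replaces each part of the earlier proof.

\begin{center}\small
\begin{tabular}{p{0.19\textwidth}p{0.43\textwidth}p{0.27\textwidth}}
\hline
Step & Pauly et al.\ (2016), including the theorem they cite & Present proof\\
\hline
Linearization and studentization & Separate arguments for the observed and bootstrap data; coupling and contiguity for the permuted data & One lemma for all three schemes\\[3pt]
Normal limit & Multivariate central limit theorems; a joint limit for two permutations & Univariate Lindeberg theorem; a binomial sample size\\[3pt]
Passage to the permutation law & Hoeffding's criterion; Slutsky's theorem for randomization distributions & Not needed, as the data are fixed throughout\\
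\hline
\end{tabular}
\end{center}

The proof also shows that the limit variances of the two resampling schemes are positive, which studentization requires. No extra assumption on the mixture or on the normal bootstrap model is therefore needed.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chung, E., \& Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Annals of Statistics}, 41, 484--507.

Cochran, W. G. (1977). \emph{Sampling Techniques} (3rd ed.). Wiley.

Cronbach, L. J. (1951). Coefficient alpha and the internal structure of tests. \emph{Psychometrika}, 16, 297--334.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5, 361--374.

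Hall, P., \& Wilson, S. R. (1991). Two guidelines for bootstrap hypothesis testing. \emph{Biometrics}, 47, 757--762.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics}, 23, 169--192.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \emph{Statistics \& Probability Letters}, 36, 9--21.

Kim, Y., \& Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

Li, X., \& Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association}, 112, 1759--1769.

Maydeu-Olivares, A., Coffman, D. L., \& Hartmann, W. M. (2007). Asymptotically distribution-free (ADF) interval estimation of coefficient alpha. \emph{Psychological Methods}, 12, 157--176.

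Omelka, M., \& Pauly, M. (2012). Testing equality of correlation coefficients in two populations via permutation methods. \emph{Journal of Statistical Planning and Inference}, 142, 1396--1406.

Pauly, M. (2011). Discussion about the quality of F-ratio resampling tests for comparing variances. \emph{TEST}, 20, 163--179.

Pauly, M., Umlauft, M., \& Ünlü, A. (2016). Resampling-based inference methods for comparing two coefficient alpha. arXiv:1602.03727.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van Zyl, J. M., Neudecker, H., \& Nel, D. G. (2000). On the distribution of the maximum likelihood estimator of Cronbach's alpha. \emph{Psychometrika}, 65, 271--280.

Yuan, K.-H., Guarnaccia, C. A., \& Hayslip, B. (2003). A study of the distribution of sample coefficient alpha with the Hopkins Symptom Checklist: Bootstrap versus asymptotics. \emph{Educational and Psychological Measurement}, 63, 5--23.
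\par\endgroup

\appendix
\section{Mathematical Appendix}

We use the strong law of large numbers, Slutsky's lemma, the continuous mapping theorem, and Lindeberg's theorem (van der Vaart, 1998, Proposition~2.27). The last says the following. For each $N$, let $Z_{N,i}$ be finitely many independent centered real variables. If $\sum_i\E Z_{N,i}^2\to\sigma^2$ and $\sum_i\E[Z_{N,i}^2;|Z_{N,i}|>\varepsilon]\to0$ for every $\varepsilon>0$, then $\sum_iZ_{N,i}\dist\Nor(0,\sigma^2)$.

Every subsequence of sample sizes has a further subsequence on which $n_1/N$ converges, so we may assume $n_1/N\to\kappa\in[0,1]$. We may also take the two samples to be initial segments of two independent infinite i.i.d.\ sequences. It then suffices to prove the conditional normal limits for almost every realization of these sequences. Convergence of distribution functions to $\Phi$ is automatically uniform, since $\Phi$ is continuous.

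\subsection*{ADF Asymptotics}

Call $Y_1,\dots,Y_n$ a \emph{sample from} a law $Q_N$ if either the $Y_i$ are i.i.d.\ with law $Q_N$, or $Q_N$ is the empirical law of a list of $N$ points and the $Y_i$ are drawn from this list without replacement. In both cases each $Y_i$ has law $Q_N$. Moreover, for any index set $J$ and any square-integrable real function $g$,
\begin{equation}\label{variance}
\var\Bigl(\sum_{i\in J}g(Y_i)\Bigr)\le|J|\,\var g(Y_1).
\end{equation}
For independent draws this is an equality. Without replacement, the sum over all $N$ draws is constant. Hence $0=N\var g(Y_1)+N(N-1)\cov(g(Y_1),g(Y_2))$, so all covariances between distinct draws are nonpositive.

Write $Q_N\to Q$ if $Q$ is a centered law with finite fourth moments whose covariance matrix $\Gamma$ has $v(\Gamma)>0$, the moments of $Q_N$ up to order four converge to those of $Q$, and
\begin{equation}\label{tail}
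\lim_{L\to\infty}\limsup_{N\to\infty}\int_{\|y\|>L}\|y\|^4\,dQ_N(y)=0 .
\end{equation}

\begin{lemma}
Let $Q_N\to Q$, where $Q_N$ has mean $\mu_N$ and covariance matrix $\Gamma_N$. Let $Y_1,\dots,Y_n$ be a sample from $Q_N$ with $n\to\infty$, and put $W_i=f_{\Gamma_N}(Y_i-\mu_N)$. Then
\begin{enumerate}
\item[(i)] $\E W_1=0$, $\E W_1^2\to\sigma^2(Q)$, and $\E[W_1^2;|W_1|>t_N]\to0$ whenever $t_N\to\infty$;
\item[(ii)] $\hS\prob\Gamma$ and $s^2\prob\sigma^2(Q)$;
\item[(iii)] $\sqrt n\,\{\alpha_C(\hS)-\alpha_C(\Gamma_N)\}=n^{-1/2}\sum_{i=1}^nW_i+o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mu_N\to0$, $D_{\Gamma_N}\to D_\Gamma$ and $\E W_1=\tr(D_{\Gamma_N}\Gamma_N)=0$. Since $W_1^2$ is a polynomial in $Y_1$ of degree at most four with convergent coefficients, $\E W_1^2\to\sigma^2(Q)$. For large $N$ we have $|W_1|\le C(1+\|Y_1\|^2)$ with a fixed $C$, so the last claim follows from \eqref{tail}.

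(ii) Let $g$ be a monomial of degree at most four, and let $L\ge1$. Split $g$ at $\|y\|=L$ and apply \eqref{variance} to the bounded part. This gives
\[
\E\Bigl|\frac1n\sum_{i=1}^ng(Y_i)-\E g(Y_1)\Bigr|
\le\frac{L^4}{\sqrt n}+2\,\E\bigl[\|Y_1\|^4;\|Y_1\|>L\bigr].
\]
Let $N\to\infty$ and then $L\to\infty$. It follows that the sample moments up to order four converge in probability to those of $Q$. Hence $\overline Y\prob0$, $\hS\prob\Gamma$ and, on expanding the polynomial $f_{\hS}(y-\overline Y)^2$, also $s^2\prob\sigma^2(Q)$.

(iii) Put $U=\sqrt n\,(\overline Y-\mu_N)$, so that $(n-1)\hS=\sum_i(Y_i-\mu_N)(Y_i-\mu_N)'-UU'$. When $v(\hS)>0$, identity \eqref{identity} reads
\[
\sqrt n\,\{\alpha_C(\hS)-\alpha_C(\Gamma_N)\}
=\frac{n\,v(\Gamma_N)}{(n-1)\,v(\hS)}
\Bigl(\frac1{\sqrt n}\sum_{i=1}^nW_i-\frac{f_{\Gamma_N}(U)}{\sqrt n}\Bigr).
\]
The first factor tends to one in probability by (ii). Both $n^{-1/2}\sum_iW_i$ and $U$ are centered, and they have bounded second moments by \eqref{variance}. They are thus $O_p(1)$, which proves (iii).
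\end{proof}

Now let the two groups be independent i.i.d.\ samples from laws $Q_N^{(j)}\to Q^{(j)}$ with $\sigma^2(Q^{(j)})>0$, $j=1,2$. Let $A_j$ be the left side of (iii) for group $j$. By (iii) and Lindeberg's theorem, whose conditions are (i) with $t_N=\varepsilon\sqrt{n_j}$, we have $A_j\dist\Nor(0,\sigma^2(Q^{(j)}))$. By (ii), $\hs^2\prob(1-\kappa)\sigma^2(Q^{(1)})+\kappa\sigma^2(Q^{(2)})>0$. Independence and Slutsky's lemma give
\begin{equation}\label{independent}
\frac{\sqrt{n_2/N}\,A_1-\sqrt{n_1/N}\,A_2}{\hs}\dist\Nor(0,1).
\end{equation}
With $Q_N^{(j)}=Q^{(j)}=P_j$, this is Theorem~\ref{thm:adf}.

For the resampling schemes we need the following fact about a limit law $Q$:
\begin{equation}\label{positive}
\sigma^2(Q)>0\quad\text{if the support of $Q$ contains the support of $P_1$ or of $P_2$.}
\end{equation}
Indeed, if $\sigma^2(Q)=0$, the continuous function $f_\Gamma$ vanishes on the support of $Q$. Then $\|x\|^2=r(\Gamma)(\one'x)^2$ holds $P_j$-almost surely for some $j$. Integrating gives $r(\Sigma_j)=r(\Gamma)$. So $f_{\Sigma_j}=0$ holds $P_j$-almost surely, contradicting $\sigma^2(P_j)>0$.

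\subsection*{Parametric Bootstrap}

By the strong law, $\hS_j\to\Sigma_j$ almost surely for $j=1,2$. Fix such a realization. The moments of a centered normal law are polynomials in its covariances. Hence $\Nor(0,\hS_j)\to\Nor(0,\Sigma_j)$ in the above sense, with \eqref{tail} following from the boundedness of the normal eighth moments. The support of $\Nor(0,\Sigma_j)$ is the range of $\Sigma_j$, which contains the support of the centered law $P_j$. By \eqref{positive}, we may therefore apply \eqref{independent} with $Q_N^{(j)}=\Nor(0,\hS_j)$. Its left side is then $T_n^\star$, which proves the normal limit in Theorem~\ref{thm:boot}.

\subsection*{Permutation Distribution}

Let $Q_N$ be the empirical law of $X_1,\dots,X_N$, and let $Q=\kappa P_1+(1-\kappa)P_2$. This law is centered, $v(\Gamma)=\kappa v(\Sigma_1)+(1-\kappa)v(\Sigma_2)>0$, and $\sigma^2(Q)>0$ by \eqref{positive}. Apply the strong law in each group to the monomials of degree at most four and to the functions $\|y\|^4\ind\{\|y\|>L\}$, $L\in\mathbb N$. It shows that $Q_N\to Q$ almost surely. Fix such a realization, and put
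\[
w_i=f_{\Gamma_N}(X_i-\mu_N),\qquad
\tau_N^2=\frac1N\sum_{i=1}^Nw_i^2,\qquad
S_\ell=\sum_{i=1}^{\ell}w_{\pi(i)} .
\]
Each permuted group is a sample from $Q_N$, so the lemma applies to both. By (i), $\sum_iw_i=0$ and $\tau_N^2\to\sigma^2(Q)$. The scores of the two groups therefore sum to $S_{n_1}$ and $-S_{n_1}$. Since $1/n_1+1/n_2=1/m$, parts (iii) and (ii) give
\begin{equation}\label{linear}
\sqrt m\,\hD(\XX^\pi)=\frac{S_{n_1}}{\sqrt m}+o_p(1),\qquad
\hs^2(\XX^\pi)\prob\sigma^2(Q).
\end{equation}

It remains to find the limit of $S_{n_1}/\sqrt m$. Following Hájek (1960), let $B$ be binomial with parameters $N$ and $p=n_1/N$, independent of $\pi$. Then $\E B=n_1$ and $\var B=m\ge\min(n_1,n_2)/2\to\infty$. Given $B$, the difference $S_B-S_{n_1}$ is, up to sign, a sum of $|B-n_1|$ centered draws without replacement. So \eqref{variance} yields
\begin{equation}\label{close}
\frac{\E(S_B-S_{n_1})^2}{m}\le\frac{\tau_N^2\,\E|B-n_1|}{m}\le\frac{\tau_N^2}{\sqrt m}\longrightarrow0 .
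\end{equation}
The set $\{\pi(1),\dots,\pi(B)\}$ equals any given set of $b$ indices with probability $p^b(1-p)^{N-b}$. Its membership indicators $\xi_1,\dots,\xi_N$ are thus independent Bernoulli$(p)$ variables. As $\sum_iw_i=0$,
\[
\frac{S_B}{\sqrt m}=\sum_{i=1}^N\frac{(\xi_i-p)\,w_i}{\sqrt m}.
\]
These terms are independent and centered, with variances $w_i^2/N$ summing to $\tau_N^2$. Because $|\xi_i-p|\le1$, their Lindeberg sum is at most $N^{-1}\sum_iw_i^2\,\ind\{|w_i|>\varepsilon\sqrt m\}$, which tends to zero by (i). Hence $S_B/\sqrt m\dist\Nor(0,\sigma^2(Q))$. With \eqref{close} and \eqref{linear}, this gives $T_n^\pi\dist\Nor(0,1)$ for the fixed realization, and so the normal limit in Theorem~\ref{thm:perm}.

\subsection*{Tests and Confidence Intervals}

Let $c_n(\alpha)$ be either resampling quantile. Since $\Phi$ is strictly increasing, the limits just proved give $c_n(\alpha)\prob z_{1-\alpha}$. Under $H_0$, Theorem~\ref{thm:adf} then shows that $\Prob(T_n>c_n(\alpha))$ and $\Prob(T_n\ge c_n(\alpha))$ both tend to $\alpha$. This settles the one-sided tests. Uniform convergence gives $p_1=1-\Phi(T_n)+o_p(1)$. Under $H_0$, therefore, $p_1$ is asymptotically uniform on $[0,1]$, and so is $\min(2p_1,2-2p_1)$. This settles the two-sided tests. For any $\Delta$, the coverage probability is
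\[
\Prob\bigl(\sqrt m\,|\hD-\Delta|\le c_n(\alpha/2)\,\hs\bigr)\longrightarrow1-\alpha,
\]
again by Theorem~\ref{thm:adf}.

Finally, $c_n^\pi(\alpha)$ and $\gamma_n$ do not change when the data are reordered. The definition of $\gamma_n$ thus gives $\E[\psi_n(\XX^\pi)\mid\XX]=\alpha$. If $P_1=P_2$, then $\XX^\pi$ and $\XX$ have the same law, so $\E\psi_n=\alpha$. This completes the proof of Theorems~\ref{thm:adf}--\ref{thm:boot}.\hfill$\square$

\subsection*{The Uncentered Bootstrap Statistic}

This paragraph justifies the remark on centering and is not used above. Let $P_j=\Nor(0,\Sigma_j)$ and let $H_0$ hold. Then $\hs$ and $\hs^\star$ have the same positive limit, and $T_n=O_p(1)$. Under the joint law of $\XX$ and $\XX^\star$, with probability tending to one,
\[
T_n(\XX^\star)-T_n=T_n^\star+T_n\,(\hs/\hs^\star-1)=T_n^\star+o_p(1).
\]
By Markov's inequality, the conditional probability that the remainder exceeds a given $\varepsilon>0$ in absolute value tends to zero in probability. By Theorem~\ref{thm:boot}, the conditional $(1-\alpha)$-quantile of $T_n(\XX^\star)$ is therefore $T_n+z_{1-\alpha}+o_p(1)$. For $\alpha<1/2$, the probability that $T_n$ exceeds it tends to zero.

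\end{document}
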